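\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\h}{\mathsf{h}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Bearing-Only Relative State Estimation above a Platform with Band-Limited Motion: Exact Frame-Rate and Maneuver Thresholds for Preplanned Flight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A UAV can estimate its position and velocity relative to a moving platform from a monocular camera when the platform transmits its inertial measurements. We determine what is required when the platform transmits nothing and obeys no finite-dimensional model. Its motion about a common course is assumed to be bounded and band-limited to $W$ hertz, and the UAV flies a bounded, preplanned maneuver above it. We ask that the bearings determine every such motion with the accuracy law of a stereo rig: an error at most proportional to the bearing error times the squared range. A flight plan with this property exists if and only if the frame rate exceeds $5W$ and the maneuver bandwidth exceeds $2W$. Necessity holds for three-dimensional maneuvers and irregular frame times, and a horizontal circle approaches both thresholds at once. Strictly below the maneuver threshold, and for periodic level flight strictly below the frame-rate threshold, two different platform motions produce identical bearings. For level flight we give a necessary and sufficient excitation condition that involves only the flight plan. Under it, a causal observer using only the bearings and the UAV's IMU converges exponentially, given exact data and a growing horizon. It needs no initial guess and tolerates bounded bearing and accelerometer errors.
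\end{abstract}

\noindent\textbf{Keywords:} Nonlinear observers, Observability, Bearing measurements, Sampling theory, UAVs.

\section{Introduction}

To land on a ship or a ground vehicle, an Unmanned Aerial Vehicle (UAV) must know its position and velocity relative to the pad. A monocular camera gives the bearing of the pad long before it resolves its geometry, but a bearing contains no range. For a static target, the range can be recovered when the bearing is persistently exciting \cite{hamel}. For a moving target, something must be known about its motion. The literature obtains this knowledge mainly in two ways.

The first is cooperation. Bouazza, Melis, Berkane, Mahony and Hamel \cite{bouazza} let the platform transmit the readings of an Inertial Measurement Unit (IMU). From these readings, the bearing and the deck normal, they build an almost globally convergent cascade observer. Melis et al.\ \cite{melis} dispense with the normal under other excitation conditions. Both designs allow arbitrary platform motion. They need an instrumented platform and a data link, and their excitation conditions depend on the unknown relative trajectory.

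The second is a finite-dimensional model. Observability of polynomial target motion from bearings is classical \cite{nardone,fogel}, and has recently been studied with richer visual measurements \cite{zhang}. Trajectory triangulation treats points that move on lines, conics and other algebraic curves \cite{avidan,kaminski}. The closest work to ours is that of Park et al.\ \cite{park}, refined in \cite{valmadre}. They expand the trajectory in finitely many low-frequency cosines, count the frames needed for least squares, and relate accuracy to the part of the camera motion outside this span. For a bandwidth of $W$ hertz, this count suggests $3W$ frames per second and a camera motion faster than $W$. These criteria do not guarantee that one flight plan will work for every target motion.

The present paper finds the exact requirements for that guarantee. The platform motion is bounded and band-limited, which idealizes a deck driven by waves. The UAV flies a bounded, preplanned maneuver above the platform, and we require the accuracy law of a stereo rig.
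\begin{enumerate}
\item Accuracy over all platform motions is governed by one number, the \emph{parallax constant} of the flight plan. For level flight, its positivity is a necessary and sufficient excitation condition (Theorem~\ref{thm:parallax}).
\item A successful plan exists if and only if the frame rate exceeds $5W$ and the maneuver bandwidth exceeds $2W$ (Theorem~\ref{thm:main}). A position sensor needs more than two samples per shortest period, whereas a single camera needs more than five.
\item For maneuvers of bandwidth less than $2W$, and for periodic level plans of frame rate less than $5W$, even noise-free bearings are ambiguous (Theorem~\ref{thm:ambiguity}).
\item For every successful level plan, a causal observer recovers the relative position and velocity from the bearings and the UAV's IMU alone (Theorem~\ref{thm:observer}).
\end{enumerate}
To our knowledge, neither threshold was known.

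Several tools are borrowed. Lines of sight are handled in Pl\"ucker coordinates, as in \cite{avidan}. Density arguments for stable sampling go back to Beurling and Landau \cite{beurling,landau67}. The doubling of bandwidth by products also appears in sign retrieval \cite{thakur}. We further use interpolation at the zeros of a sine-type function \cite{levin}, vestigial-sideband filtering from radio engineering, and the predictability of band-limited signals from past samples \cite{brown}. The step specific to this problem is a division argument, which shows that every near-solution of a relaxed linear equation yields a pair of physical platform motions.

Section~\ref{sec:prelim} collects background and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the four theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} discusses the scope of the results. The lemmas are proved in the Appendix.

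\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$ and the supremum norm on $\R$ is $\|\cdot\|_\infty$. For a unit vector $\bm y$, we write $\pi_{\bm y}=I_3-\bm y\bm y^\top$. The matrix $\bm\omega^\times$ represents the cross product with $\bm\omega$. The axis $\bm e_3$ points upward. A vector $\bm u\in\R^3$ is identified with $(u_\h,u_3)\in\C\times\R$, where $u_\h=u_1+iu_2$ is its horizontal part.

Frequencies are in hertz, so that $\hat f(\nu)=\int f(t)e^{-2\pi i\nu t}dt$. The \emph{spectrum} of $f$ is the support of the distribution $\hat f$. The function $\sinc t=\sin(\pi t)/(\pi t)$ has spectrum $[-\frac12,\frac12]$. Units are fixed throughout, and $C$ denotes a constant that may change from line to line.

\subsection{Band-Limited Functions and Sampling}

Let $\B_W(X)$ be the space of bounded continuous functions $\R\to X$ with spectrum in $[-W,W]$, where $X$ is $\R$, $\C$ or $\R^3$. We use the following classical facts \cite{boas,levin}.

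A function belongs to $\B_W(\C)$ if and only if it extends to an entire function with $|f(z)|\le Ce^{2\pi W|\im z|}$. In particular, $\B_U\cdot\B_V\subset\B_{U+V}$. If $f\in\B_W$, then $\dot f\in\B_W$ and $\|\dot f\|_\infty\le2\pi W\|f\|_\infty$ (Bernstein's inequality). For $f\in\B_W(\C)\setminus\{0\}$ and $z\notin\R$,
\begin{equation}\label{eq:poisson}
\log|f(z)|\le 2\pi W|\im z|+\frac{|\im z|}{\pi}\int_\R\frac{\log|f(\tau)|}{|\tau-z|^2}\,d\tau .
\end{equation}
The Hilbert space $\PW_W=\B_W\cap L^2$ has reproducing kernel $2W\sinc(2W(t-s))$, and its elements satisfy $\|f\|_\infty\le\sqrt{2W}\,\|f\|_{L^2}$.

\begin{definition}[Frame rate]
A sequence $(t_k)_{k\in\Z}$ is \emph{separated} if $\inf_k(t_{k+1}-t_k)>0$. Its \emph{frame rate} is the lower density
\[
D=\liminf_{L\to\infty}\ \inf_{t\in\R}\frac{\#\{k: t_k\in[t,t+L]\}}{L}.
\]
\end{definition}

Beurling's sampling theorem \cite{beurling,olevskii} states that, if $(t_k)$ is separated and $D>2W$, there is a constant $C_W$ such that
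\begin{equation}\label{eq:beurling}
\|f\|_\infty\le C_W\sup_k|f(t_k)|\qquad\text{for all } f\in\B_W(\C).
\end{equation}

\section{Problem description}\label{sec:problem}

We use the rigid-body model of \cite{bouazza}. The UAV has attitude $Q_B\in\mathbf{SO}(3)$ and position $\bm p_B$. Its IMU measures $\bm\omega_B$ and $\bm a_B$, with
\[
\dot Q_B=Q_B\bm\omega_B^\times,\qquad \ddot{\bm p}_B=Q_B\bm a_B-g\bm e_3 .
\]
Let $\bm p_T$ be the center of the platform and $\bm p=\bm p_B-\bm p_T$. The states to be estimated are $\bm\xi=Q_B^\top\bm p$ and $\bm v=Q_B^\top\dot{\bm p}$. At the frame times $t_k$, the camera measures $\bm y_\xi=\bm\xi/\|\bm\xi\|$. In the inertial frame this bearing is $\bm y=\bm p/\|\bm p\|$. Nothing is received from the platform.

Fix a bandwidth $W>0$ and write
\begin{equation}\label{eq:model}
\bm p_B=\bm\ell+\bm c,\qquad \bm p_T=\bm\ell+\bm q,\qquad\text{so that}\qquad \bm p=\bm c-\bm q .
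\end{equation}
Here $\bm\ell$ is a course common to both vehicles, with $\ddot{\bm\ell}\in\B_W(\R^3)$. Uniform straight motion is one example. The term $\bm c$ is the UAV's maneuver and $\bm q$ is the unknown platform motion.

\begin{definition}[Flight plan]
A \emph{flight plan} consists of a $C^2$ maneuver $\bm c:\R\to\R^3$, with $\bm c$ and $\ddot{\bm c}$ bounded, and a separated sequence of frame times. Both are chosen independently of $\bm q$. We set
\[
x_k=c_\h(t_k),\qquad a=\sup_k|x_k|,\qquad \Delta=\|c_3\|_\infty .
\]
The plan is \emph{level} if $\Delta=0$. It is \emph{periodic} if $t_{k+K}=t_k+P$ and $\bm c(t_{k+K})=\bm c(t_k)$ for some $K\ge1$, $P>0$ and all $k$.
\end{definition}

Any bounded sequence of camera positions at separated times comes from a flight plan. To express that the UAV is above the platform, fix $\kappa,z_0>0$ and the \emph{approach region}
\[
\mathcal K=\{\bm p\in\R^3:\ p_3\ge z_0,\ |p_\h|\le\kappa p_3\}.
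\]
A motion $\bm q$ is \emph{admissible} if $\bm q\in\B_W(\R^3)$ and $\bm p(t)\in\mathcal K$ for all $t$. No common bound is imposed on the amplitudes of admissible motions. Every $\bm q\in\B_W(\R^3)$ with $\inf p_3>0$ is admissible for some approach region.

\begin{definition}[Effective baseline]
The \emph{effective baseline} of a plan in $\mathcal K$ is the largest $b\ge0$ such that
\begin{equation}\label{eq:baseline}
b\,\|\bm q-\bm q'\|_\infty\le\sup_k\|\bm p(t_k)\times\bm p'(t_k)\|
\end{equation}
for all admissible $\bm q,\bm q'$, where $\bm p'=\bm c-\bm q'$.
\end{definition}

Note that $\|\bm p\times\bm p'\|=\|\bm p\|\,\|\bm p'\|\,\|\bm y\times\bm y'\|$. Hence, if $b>0$, exact bearings determine the admissible motion uniquely. Moreover, two admissible motions with ranges at most $r$ that fit the same bearings within $\sigma$ differ by at most $2\sigma r^2/b$. This is the accuracy law of a stereo rig whose baseline is of order $b$. The problem is to decide which plans have $b>0$, and to design an observer for them.

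The deck normal used in \cite{bouazza} plays no role. Our positive results do not need it. Our negative results persist when it is measured, since the two competing platforms can be given the same attitude.

\section{Observability analysis and observer design}\label{sec:main}

We first reduce \eqref{eq:baseline} to a linear inequality in which the platform motion does not appear. The thresholds and the observer both follow from this reduction.

\subsection{Excitation condition}

Let $\bm d=\bm q'-\bm q$, so that $\bm p\times\bm p'=-\bm p\times\bm d$. The horizontal part of $\bm p\times\bm d$ is $-im$, where
\begin{equation}\label{eq:key}
m:=p_\h d_3-p_3d_\h=c_\h d_3-N-c_3d_\h,\qquad N:=q_\h d_3-q_3d_\h .
\end{equation}
Since $\bm p\times\bm d$ is orthogonal to $\bm p$, its vertical part has modulus at most $|m||p_\h|/p_3$. Therefore
\begin{equation}\label{eq:cross}
|m|\le\|\bm p\times\bm d\|\le|m|\,\|\bm p\|/p_3 .
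\end{equation}
All products of unknowns in \eqref{eq:key} are collected in $N$, which has bandwidth $2W$. This suggests treating $N$ as a free unknown.

\begin{definition}[Parallax constant]
A \emph{test pair of bandwidth $U$} is a pair $(w,N)\in\B_U(\R)\times\B_{2U}(\C)$. Its \emph{residual} is $\rho(w,N)=\sup_k|x_kw(t_k)-N(t_k)|$. The \emph{parallax constant} of the plan is
\[
\beta_U=\inf\{\rho(w,N):\ (w,N)\text{ is a test pair of bandwidth }U,\ \|w\|_\infty=1\}.
\]
\end{definition}

Clearly $\beta_U$ is nonincreasing in $U$. The first two lemmas hold for any $W>0$. The first allows a slight reduction of the bandwidth of a test pair.

\begin{lemma}\label{lem:window}
Let $0<\delta<\frac13$. For all sufficiently small $\varepsilon>0$, the following holds. For every test pair $(w,N)$ of bandwidth $W+\varepsilon$ with $\|w\|_\infty=1$, there is a test pair $(\tilde w,\tilde N)$ of bandwidth $W-\varepsilon$ with
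\[
\|\tilde w\|_\infty\ge1-2\delta,\qquad \rho(\tilde w,\tilde N)\le\rho(w,N)+\delta(a+\|N\|_\infty).
\]
\end{lemma}

The number five comes from a count. Per second, $w$ has $2W$ real degrees of freedom and $N$ has $8W$, while each frame imposes two real equations.

\begin{lemma}\label{lem:density}
If $\beta_W>0$, then $D>5W$, and $\beta_U\to\beta_W$ as $U\downarrow W$.
\end{lemma}

Conversely, a large enough parallax constant gives an observability inequality along every admissible motion.

\begin{lemma}\label{lem:observability}
Let $U\ge W$ and $\beta_U>\kappa\Delta$. For every admissible $\bm q$ and every $\bm d\in\B_U(\R^3)$,
\[
\|\bm d\|_\infty\le\Gamma_U\sup_k\|\bm p(t_k)\times\bm d(t_k)\|,\qquad
\Gamma_U:=\frac{(1+\kappa C_U)(1+\Delta/z_0)}{\beta_U-\kappa\Delta}+\frac{C_U}{z_0}.
\]
\end{lemma}

It remains to show that nothing was lost by treating $N$ as free. For this purpose we use a sinusoidal heave. For $0<V<W$ and $s>0$, let
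\[
\zeta(t)=\cosh(2\pi Vs)+\cos(2\pi Vt),\qquad \Lambda=\{(j+\tfrac12)/V\pm is:\ j\in\Z\}.
\]
The function $\zeta$ has a positive minimum on $\R$, and $\Lambda$ is its set of complex zeros.

\begin{lemma}\label{lem:division}
Let $V'=(V+W)/2$.
\begin{enumerate}
\item[(i)] Every bounded family $(\alpha_\lambda)_{\lambda\in\Lambda}$ is the restriction to $\Lambda$ of some $f\in\B_{V'}(\C)$ with $\|f\|_\infty\le C\sup|\alpha_\lambda|$, where $C=C(V,W,s)$. If $\alpha_{\bar\lambda}=\overline{\alpha_\lambda}$, then $f$ can be taken real.
\item[(ii)] If $(w,N)$ is a test pair of bandwidth $V'$ and $\inf_\Lambda|w|>0$, then $N=fw+\zeta u$ for some $f,u\in\B_W(\C)$. If $N$ is real, then $f$ and $u$ can be taken real.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:parallax}
For every flight plan and every approach region, $b\le\beta_W$. If $\beta_W>\kappa\Delta$, then $b\ge1/\Gamma_W$. Consequently:
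\begin{enumerate}
\item[(i)] a level plan has $b>0$ if and only if $\beta_W>0$;
\item[(ii)] for every plan, $b\to\beta_W$ as $\kappa\to0$ and $z_0\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:observability} with $U=W$. Statements (i) and (ii) follow from the two bounds. It remains to prove that $b\le\beta_W$.

First let $(w,N)$ satisfy the hypotheses of Lemma~\ref{lem:division}(ii), and write $N=fw+\zeta u$. For $H>0$, define
\begin{equation}\label{eq:pair}
\bm q=(f,\,-H\zeta),\qquad \bm d=(u/H,\,w),\qquad \bm q'=\bm q+\bm d .
\end{equation}
As $H\to\infty$, the horizontal parts of $\bm p$ and $\bm p'$ stay bounded, and their heights are $H\zeta+O(1)$, uniformly in time. Both motions are therefore admissible for large $H$, and $\|\bm p\|/p_3\to1$ uniformly. Since $q_\h d_3-q_3d_\h=fw+\zeta u=N$, identity \eqref{eq:key} gives
\begin{equation}\label{eq:pairresidual}
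m(t_k)=x_kw(t_k)-N(t_k)-c_3(t_k)u(t_k)/H .
\end{equation}
Also $\|\bm d\|_\infty\ge\|w\|_\infty$. Letting $H\to\infty$ in \eqref{eq:baseline} and \eqref{eq:cross}, we obtain
\begin{equation}\label{eq:upper}
b\,\|w\|_\infty\le\rho(w,N).
\end{equation}

Now let $(w,N)$ be any test pair of bandwidth $W$ with $\|w\|_\infty=1$, and let $0<\delta<\frac13$. Lemma~\ref{lem:window} gives a pair $(\tilde w,\tilde N)$ of some bandwidth $V<W$. Choose $s$ so that $\cosh(2\pi Vs)=2$. For $\delta'>0$, let $\alpha_\lambda=2\delta'$ if $|\tilde w(\lambda)|<\delta'$, and $\alpha_\lambda=0$ otherwise. This family is symmetric under conjugation. Adding its real interpolant from Lemma~\ref{lem:division}(i) to $\tilde w$ gives $w^*\in\B_{V'}(\R)$ with $|w^*|\ge\delta'$ on $\Lambda$. For small $\delta'$, we have $\|w^*-\tilde w\|_\infty\le\delta$. Applying \eqref{eq:upper} to $(w^*,\tilde N)$ yields
\[
(1-3\delta)\,b\le\rho(w,N)+\delta(2a+\|N\|_\infty).
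\]
Let $\delta\to0$ and take the infimum over $(w,N)$.
\end{proof}

\begin{remark}
When $\beta_W=0$, the obstruction applies to every estimator, causal or not. For each $\varepsilon>0$ and all large $H$, the proof gives two admissible motions with $\|\bm q-\bm q'\|_\infty\ge\frac12$, ranges in $[H/2,4H]$, and bearings within $\varepsilon/H^2$ of each other at every frame. With a bearing error of that size, they produce the same data. Hence no error bound of the form $C\sigma r^2$ can hold.
\end{remark}

\subsection{Frame-rate and maneuver thresholds}

Consider the level circular plan
\begin{equation}\label{eq:circle}
\bm c(t)=(ae^{2\pi i\nu_0t},\,0),\qquad t_k=k/D,\qquad a>0 .
\end{equation}
Multiplication by $c_\h$ moves the spectrum of $w$ to $[\nu_0-W,\nu_0+W]$. Because $w$ is real, it is enough that the upper half of this band avoid the spectrum of $N$ and its aliases.

\begin{lemma}\label{lem:circle}
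If $2W<\nu_0<D-3W$, then the plan \eqref{eq:circle} has $\beta_W\ge a/C$, where $C$ depends only on $\nu_0/W$ and $D/W$.
\end{lemma}

\begin{theorem}\label{thm:main}
Fix $W>0$ and any approach region.
\begin{enumerate}
\item[(i)] Every flight plan with $b>0$ satisfies $D>5W$ and $c_\h\notin\B_{2W}(\C)$.
\item[(ii)] If $D>5W$, the plan \eqref{eq:circle} has $b>0$ for every radius $a>0$ and every $\nu_0\in(2W,D-3W)$.
\end{enumerate}
Hence, among the plans with frame rate $D$ and maneuver $\bm c\in\B_{W_c}(\R^3)$, one with positive effective baseline exists if and only if
\[
D>5W\qquad\text{and}\qquad W_c>2W .
\]
\end{theorem}

\begin{proof}
If $b>0$, then $\beta_W>0$ by Theorem~\ref{thm:parallax}, and so $D>5W$ by Lemma~\ref{lem:density}. If $c_\h$ belonged to $\B_{2W}(\C)$, the test pair $(1,c_\h)$ would have zero residual, which contradicts $\beta_W>0$. This proves (i). Part (ii) follows from Lemma~\ref{lem:circle} and Theorem~\ref{thm:parallax}(i). For the last assertion, choose $\nu_0$ strictly between $2W$ and $\min(W_c,D-3W)$.
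\end{proof}

The choice $\nu_0=2D/5$ works for every $D>5W$ and approaches both thresholds as $D\downarrow5W$. The camera then takes its pictures at the vertices of a regular pentagon, visited in the order of a pentagram.

\begin{remark}
Among plans with $\|\ddot{\bm c}\|_\infty\le A$, the largest parallax constant has order $A/W^2$. For the upper bound, let $\varphi$ be an even Schwartz function with integral one and spectrum in $[-2,2]$. Take $w=1$ and let $N$ be the convolution of $c_\h$ with $W\varphi(W\cdot)$. Taylor's formula gives $\beta_W\le\|c_\h-N\|_\infty\le CA/W^2$. The circle with $\nu_0=3W$, $D=7W$ and $a=A/(6\pi W)^2$ attains this order by Lemma~\ref{lem:circle}.
\end{remark}

\subsection{Indistinguishable platform motions}

In two basic cases, uniqueness itself fails below the thresholds.

\begin{theorem}\label{thm:ambiguity}
Fix any approach region.
\begin{enumerate}
\item[(i)] If $\bm c\in\B_{W_c}(\R^3)$ with $W_c<2W$, two distinct admissible motions have the same bearing at all times.
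\item[(ii)] If the plan is level and periodic with $D<5W$, two distinct admissible motions have the same bearing at every frame.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $0<V<W$ with $V+W\ge W_c$, and any $s>0$. Apply Lemma~\ref{lem:division}(ii) with $w=1$ to each real coordinate of $\bm c$. This gives $\bm c=\bm f+\zeta\bm u$ with $\bm f,\bm u\in\B_W(\R^3)$. Set $\bm q=\bm f-H\zeta\bm e_3$ and $\bm q'=\bm q-(\bm u+H\bm e_3)$. Then
\[
\bm p=\zeta\,(\bm u+H\bm e_3),\qquad \bm p'=(\zeta+1)(\bm u+H\bm e_3).
\]
For large $H$, these motions are admissible and distinct, and their bearings coincide.

(ii) Here $D=K/P$. Let $n=\lceil K/5\rceil$. After replacing $(K,P)$ by a large multiple, we have $n/P<W$ and $4n<K$. Let $w$ be a real trigonometric polynomial of period $P$ and degree at most $n$. Let $N$ be a complex one of degree at most $2n$. Together they have
\[
(2n+1)+2(4n+1)=10n+3>2K
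\]
real coefficients. The $K$ complex equations $x_kw(t_k)=N(t_k)$, $1\le k\le K$, therefore have a nonzero solution. By periodicity, $\rho(w,N)=0$. Moreover $w\not\equiv0$, since otherwise $N$ would have $K>4n$ zeros per period and would vanish too.

The function $w$ has finitely many complex zeros modulo $P$. Choose $s>0$ larger than the moduli of their imaginary parts, and take $V=n/P$. By periodicity, $|w|$ is bounded below on the lines $\im z=\pm s$, so Lemma~\ref{lem:division}(ii) applies. For large $H$, the motions \eqref{eq:pair} are admissible and distinct. Since $c_3=0$, equations \eqref{eq:pairresidual} and \eqref{eq:cross} give $\bm p(t_k)\times\bm p'(t_k)=0$ for all $k$. Both vectors point upward, so their bearings are equal.
\end{proof}

\subsection{Relative position and velocity observer}

Inequality \eqref{eq:baseline} uses past and future frames, and it takes the camera's position and attitude as known. The observer below uses only past frames and the UAV's IMU. It does not know $\bm\ell$, the initial attitude, or the direction of gravity.

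Let $\dot Z=Z\bm\omega_B^\times$ with $Z(0)=I_3$, so that $Z=Q_B(0)^\top Q_B$. We assume an exact gyroscope. The observer receives unit vectors $\tilde{\bm y}_k$ and a measurable signal $\tilde{\bm a}$ such that, for a known $\sigma\ge0$,
\begin{equation}\label{eq:noise}
\|\tilde{\bm y}_k-Z(t_k)\bm y_\xi(t_k)\|\le\sigma,\qquad \|\tilde{\bm a}-Z\bm a_B\|_\infty\le\sigma .
\end{equation}
Choose a design bandwidth $U>W$. At time $t$, for a horizon $T\in[1,t]$, set
\[
\mu=\sigma+e^{-T},\qquad \bm r_k=\int_{t_k}^{t}(\tau-t_k)\,\tilde{\bm a}(\tau)\,d\tau\quad\text{for }t_k\in[t-T,t].
\]
Let $\bm f^*$ be the minimizer over $\PW_U(\R^3)$ of
\begin{equation}\label{eq:cost}
J(\bm f)=\sum_{t_k\in[t-T,t]}\|\pi_{\tilde{\bm y}_k}(\bm r_k+\bm f(t_k))\|^2+\mu^2\|\bm f\|_{L^2}^2 .
\end{equation}
The estimates are
\begin{equation}\label{eq:observer}
\hat{\bm\xi}(t)=Z(t)^\top\bm f^*(t),\qquad \hat{\bm v}(t)=Z(t)^\top\dot{\bm f}^*(t).
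\end{equation}
This is a finite linear computation. By the representer theorem \cite{wahba}, $\bm f^*(\tau)=\sum_j2U\sinc(2U(\tau-t_j))\bm\alpha_j$, where
\[
\mu^2\bm\alpha_k+\pi_{\tilde{\bm y}_k}\sum_j2U\sinc(2U(t_k-t_j))\,\bm\alpha_j=-\pi_{\tilde{\bm y}_k}\bm r_k ,
\]
and both indices range over the frames in $[t-T,t]$.

The analysis rests on a causal form of Lemma~\ref{lem:observability}.

\begin{lemma}\label{lem:causal}
Let $U\ge W$, $\beta_U>\kappa\Delta$, and let $\bm q$ be admissible. There are $C>0$ and $\gamma\in(0,1)$ with the following property. If $\bm d\in\B_U(\R^3)$, $\|\bm d\|_\infty\le1$, $\mu\ge e^{-T}$, and $\|\pi_{\bm y(t_k)}\bm d(t_k)\|\le\mu$ for all $t_k\in[t-T,t]$, then
\[
\|\bm d(t)\|+\|\dot{\bm d}(t)\|\le C\mu^\gamma .
\]
The exponent $\gamma$ depends only on the plan, $U$ and $\mathcal K$. The constant $C$ depends also on a bound for $\|\bm q\|_\infty$.
\end{lemma}

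\begin{theorem}\label{thm:observer}
Assume that $\beta_W>\kappa\Delta$, which for a level plan is equivalent to $b>0$. Choose $U>W$ with $\beta_U>\kappa\Delta$, as Lemma~\ref{lem:density} permits. There is $\gamma\in(0,1)$ such that, for every admissible motion, all data satisfying \eqref{eq:noise}, and all $t\ge T\ge1$, the observer \eqref{eq:cost}--\eqref{eq:observer} satisfies
\[
\|\hat{\bm\xi}(t)-\bm\xi(t)\|+\|\hat{\bm v}(t)-\bm v(t)\|\le C\,T^4(\sigma+e^{-T})^\gamma .
\]
The constant $C$ depends on the unknown motion only through bounds for $\|\bm q\|_\infty$ and $\|\ddot{\bm\ell}\|_\infty$. In particular:
\begin{enumerate}
\item[(i)] if $\sigma=0$ and $T=t$, the errors converge to zero exponentially;
\item[(ii)] if $0<\sigma\le e^{-1}$ and $T=\log(1/\sigma)$, the errors are $O(\sigma^{\gamma/2})$, uniformly for $t\ge T$.
\end{enumerate}
\end{theorem}

\begin{proof}
A constant rotation of the data rotates the minimizer of \eqref{eq:cost} in the same way. Replacing $Z$ by $Q_B(0)Z$ thus leaves \eqref{eq:observer} unchanged, and we may assume that $Z=Q_B$.

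By \eqref{eq:model}, $\ddot{\bm p}=Q_B\bm a_B-\bm a_T^{\mathcal I}$, where $\bm a_T^{\mathcal I}=\ddot{\bm\ell}+\ddot{\bm q}+g\bm e_3\in\B_W(\R^3)$. Define
\[
\bm F(\tau)=\bm p(t)+(\tau-t)\dot{\bm p}(t)-\int_t^\tau(\tau-\tau')\,\bm a_T^{\mathcal I}(\tau')\,d\tau' .
\]
Since $\bm p$ and $\dot{\bm p}$ are bounded, $\bm F$ is entire with $\|\bm F(z)\|\le C(1+|z-t|)^2e^{2\pi W|\im z|}$. Taylor's formula and \eqref{eq:noise} give
\begin{equation}\label{eq:taylor}
\|\bm r_k+\bm F(t_k)-\bm p(t_k)\|\le\sigma T^2/2\qquad\text{for }t_k\in[t-T,t].
\end{equation}

We now cut $\bm F$ off so that it lies in $\PW_U$. Let $\varepsilon=(U-W)/2$ and $n=\lceil(1+5\varepsilon)T\rceil$, and set
\[
\chi(\tau)=1-\bigl(1-\sinc^4(\varepsilon(\tau-t)/n)\bigr)^n,\qquad \bm F_0=\chi\bm F .
\]
Then $\chi\in\B_{U-W}$ and $0\le\chi(\tau)\le n\sinc^4(\varepsilon(\tau-t)/n)$. Hence $\bm F_0\in\PW_U(\R^3)$ by the Paley--Wiener theorem, and $\|\bm F_0\|_{L^2}\le Cn^{7/2}\le CT^4$. Since $0\le1-\sinc^4x\le7x^2$, we have
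\[
0\le1-\chi\le(7/25)^n\le e^{-T}\qquad\text{on }[t-T,t].
\]
Also $\chi(t)=1$ and $\dot\chi(t)=0$, so $\bm F_0(t)=\bm p(t)$ and $\dot{\bm F}_0(t)=\dot{\bm p}(t)$.

Combining the bound on $1-\chi$ with \eqref{eq:taylor} and $\|\pi_{\tilde{\bm y}_k}\bm p(t_k)\|\le\sigma\|\bm p\|_\infty$ gives
\[
\|\pi_{\tilde{\bm y}_k}(\bm r_k+\bm F_0(t_k))\|\le CT^2\mu .
\]
The horizon contains at most $CT$ frames, so $J(\bm f^*)\le J(\bm F_0)\le CT^8\mu^2$. Therefore $\bm d=\bm f^*-\bm F_0$ satisfies
\[
\|\bm d\|_\infty\le\sqrt{2U}\,\|\bm d\|_{L^2}\le CT^4,\qquad \|\pi_{\tilde{\bm y}_k}\bm d(t_k)\|\le CT^4\mu .
\]
Since $\|\pi_{\tilde{\bm y}_k}-\pi_{\bm y(t_k)}\|\le2\sigma\le2\mu$, the second bound also holds with $\pi_{\bm y(t_k)}$. Lemma~\ref{lem:causal}, applied to $\bm d/(CT^4)$, proves the estimate. Statements (i) and (ii) follow by substitution.
\end{proof}

\begin{remark}
Exact band limitation is not essential for the observer. An additional platform displacement of amplitude at most $\sigma z_0/2$, with any spectrum, changes each bearing by at most $\sigma$. It can be counted as bearing error, and Theorem~\ref{thm:observer} then bounds the error with respect to the band-limited part of the motion.
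\end{remark}

\section{Examples and discussion}\label{sec:examples}

The following examples are exact calculations. They clarify the roles of the hypotheses.

\paragraph{Persistent excitation does not suffice.}
Let $\Omega=2\pi W$, and let the UAV circle at exactly twice the platform's bandwidth, so that $\bm c=(ae^{2i\Omega t},0)$. For $H>0$ and $\lambda>1$, the motions
\[
\bm q_\lambda(t)=\bigl(-a-2a\lambda e^{i\Omega t},\ -H(\lambda+\cos\Omega t)\bigr)
\]
belong to $\B_W(\R^3)$ and give
\[
\bm p_\lambda(t)=(\lambda+\cos\Omega t)\,(2ae^{i\Omega t},H).
\]
The bearing does not depend on $\lambda$. It sweeps a cone at a constant rate, so it satisfies the bearing excitation condition of \cite{bouazza,hamel}. Take $a=0.1$\,m and a heave amplitude $H=1$\,m. A deck at a mean depth of $5$\,m with $1$\,m of sway then looks exactly like a deck at $10$\,m with $2$\,m of sway. By Theorem~\ref{thm:main}, any faster circle removes all such ambiguities, provided that $D>\nu_0+3W$.

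\paragraph{Counting parameters gives only a local answer.}
Consider the circle \eqref{eq:circle} and a platform at rest, $\bm q=(0,-H)$. In \eqref{eq:key}, $N=Hd_\h$ now has bandwidth $W$. The proof of Lemma~\ref{lem:circle} then works whenever $W<\nu_0<D-2W$, and gives $\|\bm d\|_\infty\le C\sup_k|m(t_k)|$. This inequality persists under small changes of $\bm q$ in the supremum norm. Thus any frame rate above $3W$, with a suitable circle faster than $W$, handles motions close to rest. The larger thresholds $5W$ and $2W$ are the cost of a guarantee for all motions.

\paragraph{Some stability requirement is necessary.}
Take a level plan with $t_k=k/D$, $4W<D\le5W$ and $x_k=2^{-|k|}$. If two admissible motions have the same bearings, \eqref{eq:key} gives $N(t_k)=2^{-|k|}d_3(t_k)$. The Fourier series of the left side vanishes on an arc, and that of the right side is analytic. Both therefore vanish. Thus $d_3(t_k)=0$, then $d_\h(t_k)=0$, and finally $\bm d=0$ by \eqref{eq:beurling}. This plan determines the motion uniquely, although the viewpoints converge to a single point and $b=0$. The gap between uniqueness and stable sampling is familiar from Landau's work \cite{landau64,landau67}. By Theorem~\ref{thm:ambiguity}, no periodic level plan gives uniqueness below $5W$.

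\section{Conclusion}\label{sec:conclusion}

For a platform with bounded, band-limited motion, a maneuver of the UAV can replace the platform's IMU and the data link in the estimation of relative position and velocity. With preplanned flight, the accuracy law of a stereo rig is attainable for all admissible motions exactly when the frame rate exceeds $5W$ and the maneuver bandwidth exceeds $2W$. For level flight, the parallax constant decides which plans succeed, and a causal observer converges on each of them.

The lower bounds do not cover maneuvers chosen by feedback from past bearings, and we do not know the thresholds in that case. The results concern the approach, with a positive clearance, and do not include touchdown or the platform's yaw. The exponent $\gamma$ obtained in the proof is very small and has not been optimized. Gyroscope errors and numerical performance remain to be studied.

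\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Fix a smooth real function $\chi$, supported in $[-W/4,4W]$, with $\chi(\nu)+\chi(-\nu)=1$ on $[-3W,3W]$. Let $0<\varepsilon<W/16$, $j\in\{1,2\}$ and $f\in\B_{j(W+\varepsilon)}(\C)$. Define $f_\pm$ by $\hat f_\pm(\nu)=\chi(\pm\nu)\hat f(\nu)$. Then $f=f_++f_-$ and $\|f_\pm\|_\infty\le C\|f\|_\infty$, with $C$ independent of $\varepsilon$. If $f$ is real, then $f_-=\overline{f_+}$.

Set
\[
\psi(t)=\frac1L\int_{4\varepsilon}^{W/4}e^{-2\pi i\nu(t-t_*)}\frac{d\nu}{\nu},\qquad L=\log\frac{W}{16\varepsilon},
\]
where $t_*$ is a point with $|w(t_*)|\ge1-\delta$. We have $\psi(t_*)=1$ and $|\psi|\le1$. Since $0\le\int_0^x\nu^{-1}\sin\nu\,d\nu\le2$ for $x\ge0$, we also have $|\im\psi|\le2/L$.

The spectrum of $\psi f_+$ lies in $[-W/2,\ j(W+\varepsilon)-4\varepsilon]$, and that of $\bar\psi f_-$ lies in the reflected interval. Thus
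\[
\tilde f:=\psi f_++\bar\psi f_-\in\B_{j(W-\varepsilon)}(\C),
\]
and $\tilde f$ is real when $f$ is real. Moreover,
\[
|\tilde f-(\re\psi)f|=|\im\psi|\,|f_+-f_-|\le4C\|f\|_\infty/L\le\delta\|f\|_\infty
\]
once $\varepsilon$ is small enough, depending only on $\delta$ and $W$.

Apply this construction to $w$ with $j=1$ and to $N$ with $j=2$. Then $|\tilde w(t_*)|\ge1-2\delta$. The residual bound follows from $|\re\psi|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
\emph{Step 1: if $D<5W$, then $\beta_W=0$.} If $D=0$, there are arbitrarily long intervals without frames. Centering a translate of $\sinc(2Wt)$ in such an interval and taking $N=0$ gives $\beta_W=0$.

Suppose that $D>0$, and choose $U\le W$ with $4U<D<5U$. Choose $V\in(0,U)$, $\theta\in(0,\frac12)$ and $D'$ with $D<D'<5V(1-2\theta)$. There are intervals $I$ of arbitrarily large length $L$ that contain at most $D'L$ frames. Let $I'$ be the concentric interval of length $(1-2\theta)L$. With $\varphi(t)=\sinc(2Vt)\sinc(2(U-V)t)$, consider
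\[
w(t)=\sum_{j/(2V)\in I'}\alpha_j\,\varphi\Bigl(t-\frac{j}{2V}\Bigr),\qquad
N(t)=\sum_{j/(4V)\in I'}\alpha'_j\,\varphi\Bigl(2t-\frac{j}{2V}\Bigr),
\]
where $\alpha_j\in\R$ and $\alpha'_j\in\C$. This is a test pair of bandwidth $U$. Its coefficients are the values $\alpha_j=w(j/(2V))$ and $\alpha'_j=N(j/(4V))$.

The number of real parameters is at least $10V(1-2\theta)L-3$, which exceeds $2D'L$ for large $L$. Some nonzero choice therefore satisfies $x_kw(t_k)=N(t_k)$ for all $t_k\in I$. Normalize it so that the largest coefficient has modulus one. Then $\max(\|w\|_\infty,\|N\|_\infty)\ge1$.

Since $|\varphi(t)|\le Ct^{-2}$, we have $|w|+|N|\le C/L$ outside $I$. Hence $\rho(w,N)\le C/L$. Since $D>4U$, inequality \eqref{eq:beurling} gives
\[
\|N\|_\infty\le C_{2U}\bigl(a\|w\|_\infty+\rho(w,N)\bigr).
\]
It follows that $\|w\|_\infty$ stays bounded away from zero as $L\to\infty$. Thus $\beta_W\le\beta_U=0$.

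\emph{Step 2: right continuity.} Assume that $\beta_W>0$. By Step~1, $D\ge5W$, so \eqref{eq:beurling} holds at bandwidth $9W/4$. Let $(w,N)$ have bandwidth $W+\varepsilon\le9W/8$, with $\|w\|_\infty=1$ and $\rho(w,N)\le\beta_W$. Then
\[
\|N\|_\infty\le C':=C_{9W/4}(a+\beta_W).
\]
Given $\delta\in(0,\frac13)$, Lemma~\ref{lem:window} shows that, for small $\varepsilon$,
\[
(1-2\delta)\beta_W\le\rho(\tilde w,\tilde N)\le\rho(w,N)+\delta(a+C').
\]
Hence $\beta_W\ge\beta_{W+\varepsilon}\ge\beta_W-\delta(2\beta_W+a+C')$, which proves right continuity.

In particular, $\beta_{W+\varepsilon}>0$ for some $\varepsilon>0$. Step~1 at that bandwidth gives $D\ge5(W+\varepsilon)>5W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:observability}]
By Lemma~\ref{lem:density}, $D>5U$, so $C_U$ is defined. Let $M=\sup_k\|\bm p(t_k)\times\bm d(t_k)\|$. By \eqref{eq:cross}, $|m(t_k)|\le M$. The identity $d_\h=(p_\h d_3-m)/p_3$ gives
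\begin{equation}\label{eq:horizontal}
|d_\h(t_k)|\le\kappa\|d_3\|_\infty+M/z_0 .
\end{equation}
The pair $(d_3,N)$ in \eqref{eq:key} is a test pair of bandwidth $U$. Therefore
\[
\beta_U\|d_3\|_\infty\le\rho(d_3,N)\le M+\Delta\bigl(\kappa\|d_3\|_\infty+M/z_0\bigr),
\]
and so $\|d_3\|_\infty\le(1+\Delta/z_0)M/(\beta_U-\kappa\Delta)$. Finally, \eqref{eq:beurling} and \eqref{eq:horizontal} give
\[
\|\bm d\|_\infty\le\|d_3\|_\infty+\|d_\h\|_\infty\le(1+\kappa C_U)\|d_3\|_\infty+C_UM/z_0\le\Gamma_UM .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:division}]
(i) The zeros of $\zeta$ are simple, with $|\zeta'(\lambda)|=2\pi V\sinh(2\pi Vs)$. Set
\[
f(z)=\sum_{\lambda\in\Lambda}\alpha_\lambda\,\frac{\zeta(z)}{\zeta'(\lambda)(z-\lambda)}\,\sinc\bigl(2(V'-V)(z-\lambda)\bigr).
\]
The term indexed by $\lambda$ is entire, and its modulus is at most
\[
C|\alpha_\lambda|\,e^{2\pi V'|\im z|}\,(1+|z-\lambda|)^{-2}.
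\]
It equals $\alpha_\lambda$ at $\lambda$ and vanishes at the other points of $\Lambda$. The series thus converges locally uniformly to an interpolant in $\B_{V'}(\C)$ with the stated bound. For conjugate-symmetric data, the terms indexed by $\lambda$ and $\bar\lambda$ are complex conjugates on $\R$, so $f$ is real.

(ii) The values of $N/w$ on $\Lambda$ are bounded, and they are conjugate-symmetric if $N$ is real. Let $f\in\B_{V'}(\C)$ interpolate them. Then $N-fw\in\B_{V+W}(\C)$ vanishes on $\Lambda$, so $u=(N-fw)/\zeta$ is entire.

The function $|\zeta(z)|e^{-2\pi V|\im z|}$ is periodic in $\re z$, has no zeros for $|\im z|\ge2s$, and tends uniformly to $\frac12$ as $|\im z|\to\infty$. It is therefore bounded below for $|\im z|\ge2s$. This gives $|u(z)|\le Ce^{2\pi W|\im z|}$ there. On the lines $\re z\in\Z/V$ we have $\zeta\ge2$. The maximum principle, applied to the rectangles that these lines cut from the strip $|\im z|\le2s$, bounds $u$ uniformly in the strip. Hence $u\in\B_W(\C)$. If $N$ and $f$ are real, so is $u$.
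\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
Choose $\varepsilon>0$ such that $I=[\nu_0-\varepsilon,\ \nu_0+W+2\varepsilon]\subset(2W,D-2W)$. Let $G$ be a smooth, real, $D$-periodic function that vanishes on $[0,D]\setminus I$, equals one on $[\nu_0+\varepsilon,\nu_0+W+\varepsilon]$, and satisfies
\begin{equation}\label{eq:sideband}
G(\nu_0+\nu)+G(\nu_0-\nu)=1
\end{equation}
for $|\nu|\le\varepsilon$. Then \eqref{eq:sideband} holds for all $|\nu|\le W+\varepsilon$, and $G$ vanishes near $[-2W,2W]$. Write $G(\nu)=\sum_jg_je^{2\pi i\nu j/D}$, where $\sum_j|g_j|<\infty$.

Let $(w,N)$ be a test pair of bandwidth $W$, and set $E=c_\h w-N$. The filter $E\mapsto\sum_jg_jE(\cdot+j/D)$ multiplies the Fourier transform by $G$. It annihilates $N$, and therefore
\[
\sum_jg_jE(t+j/D)=ae^{2\pi i\nu_0t}w_+(t),\qquad \hat w_+(\nu)=G(\nu_0+\nu)\hat w(\nu).
\]
Since $w$ is real, $\overline{w_+}$ has Fourier transform $G(\nu_0-\nu)\hat w(\nu)$. By \eqref{eq:sideband}, $w=2\re w_+$. At $t=t_k$ the filter uses only frame times, so
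\[
a|w(t_k)|\le2\rho(w,N)\sum_j|g_j| .
\]
Inequality \eqref{eq:beurling} now gives $\beta_W\ge a/(2C_W\sum_j|g_j|)$. Rescaling time shows that the constant can be chosen to depend only on $\nu_0/W$ and $D/W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:causal}]
By Lemma~\ref{lem:density}, there is $\varepsilon\in(0,1]$ with $\beta_{U+\varepsilon}>\kappa\Delta$. Since $\|\bm p\times\bm u\|=\|\bm p\|\,\|\pi_{\bm y}\bm u\|$, Lemma~\ref{lem:observability} gives
\begin{equation}\label{eq:twosided}
\|\bm u\|_\infty\le C\sup_k\|\pi_{\bm y(t_k)}\bm u(t_k)\|\qquad\text{for all }\bm u\in\B_{U+\varepsilon}(\R^3).
\end{equation}
Shift time so that $t=0$, which does not change this constant. If $\mu\ge1$, the claim follows from Bernstein's inequality. Otherwise, shorten the horizon so that $\mu=e^{-T}$.

\emph{Step 1: decay inside the horizon.} Let $0\le s\le T/2$ and $n=\lfloor\varepsilon s\rfloor$. If $n\ge1$, apply \eqref{eq:twosided} to
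\[
\bm u(\tau)=\bm d(\tau)\,\sinc^n\bigl(2\varepsilon(\tau+s)/n\bigr).
\]
Frames in $[-2s,0]$ contribute at most $e^{-T}$ to the supremum. At the other frames $|\tau+s|\ge s$, so the scalar factor has modulus at most $(2\pi)^{-n}\le e^{-n}$. Hence, for some $C_1\ge e$,
\[
\|\bm d(-s)\|\le C_1e^{-\varepsilon s}\qquad\text{for }0\le s\le T/2 .
\]
The case $n=0$ is covered by $\|\bm d\|_\infty\le1$.

\emph{Step 2: propagation to the present.} Let $f$ be a component of $\bm d/C_1$ that is not identically zero. Then $\log|f|\le0$ on $\R$. Set
\[
\theta=\tfrac12\exp\bigl(-4\pi(2\pi U+1)/\varepsilon\bigr),\qquad r=\theta T .
\]
For $|z|\le r\le s\le T/2$ we have $|s+z|\le2s$. Keeping only $\tau\in[-T/2,-r]$ in \eqref{eq:poisson}, we obtain, for $|z|\le r$,
\[
\log|f(z)|\le|\im z|\Bigl(2\pi U-\frac{\varepsilon}{4\pi}\log\frac{T}{2r}\Bigr)=-|\im z| .
\]
The mean of $|\im z|$ on the circle $|z|=r$ is $2r/\pi$. At points with $|z|\le r/2$, the Poisson kernel of the disc is at least $\frac13$. Subharmonicity of $\log|f|$ therefore gives
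\[
|f(z)|\le e^{-2r/(3\pi)}\le e^{-r/5}\qquad\text{for }|z|\le r/2 .
\]
If $r\ge1$, Cauchy's estimate yields $|f(0)|+|f'(0)|\le3e^{-r/5}$. If $r<1$, the same bound with a larger constant follows from Bernstein's inequality. Since $e^{-r/5}=\mu^{\theta/5}$, the lemma holds with $\gamma=\theta/5$.
\end{proof}

\end{document}
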